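\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbf{E}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

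\begin{document}

\title{The Exact Worst-Case Error of Last-Iterate Function Values\\ for Convex-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the function value at the last iterate of a primal-dual method can be from the minimax value when saddle-points are remote or absent. Suppose that a convex-concave function on $\HH_1\times\HH_2$ has a $\delta$-saddle-point within distance $R$ of the initial point. For proximal descent-ascent with reflected gradients, and for the primal-dual hybrid gradient method, the worst-case error after $k$ steps has exact order
\[
\min\{\dim\HH_1,\ \dim\HH_2,\ \log_2 2k\}\,\delta+R^2/\sqrt{k}.
\]
The dependence on the dimension decides the question of convergence. The function values converge on every problem with a finite saddle value if and only if at least one of the two Hilbert spaces is finite-dimensional. Otherwise they can oscillate without bound, and $o(\log k)$ is the best possible estimate. As a special case, the Lagrangian values of Douglas--Rachford splitting in $\RR^n$ converge to the optimal value whenever that value is finite and strong duality holds.
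\end{abstract}

\section{Introduction}

Let $\HH_1$ and $\HH_2$ be nonzero real Hilbert spaces, and put
\[
n:=\min\{\dim\HH_1,\dim\HH_2\}\in\{1,2,\dots,\infty\}.
\]
Let $X\subseteq\HH_1$ and $Y\subseteq\HH_2$ be nonempty convex sets, and let $f:X\times Y\to\RR$ be convex in $x$ and concave in $y$. Write
\[
\overline f(x):=\sup_{y\in Y}f(x,y),\qquad \underline f(y):=\inf_{x\in X}f(x,y),\qquad
\underline v:=\sup_Y\underline f\ \le\ \overline v:=\inf_X\overline f .
\]
A point $(\bar x,\bar y)\in X\times Y$ is a \emph{$\delta$-saddle-point} if $\overline f(\bar x)-\underline f(\bar y)\le\delta$, and a \emph{saddle-point} if this holds with $\delta=0$. If $\underline v=\overline v\in\RR$, this number is the \emph{saddle value} $v^*$. It exists precisely when there is a $\delta$-saddle-point for every $\delta>0$, which is much weaker than the existence of a saddle-point. For example, $f(x,y)=x_1+y(1-x_2)$, with $X$ the closed unit disk and $Y=\RR$, has saddle value $0$ and no saddle-point.

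In convex minimization, the function values of the proximal point algorithm tend to the infimum in every Hilbert space, whether or not the infimum is attained \cite{Guler}. We ask what replaces this theorem for minimax problems. Let $z^k=(x^k,y^k)$ be generated by one of the two methods in Section~\ref{sub:algorithms}, and let a $\delta$-saddle-point lie within distance $R$ of $z^0$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for every $\nu\in[\underline v,\overline v]$,
\begin{equation}\label{eq:main}
|f(x^k,y^k)-\nu|\le C\Big(\min\{n,\log_2 2k\}\,\delta+\frac{R^2}{\sqrt k}\Big),
\end{equation}
and that this bound is attained up to a constant factor for all $n$, $k$, $\delta$ and $R$. The dimension matters even for linear programs. Started at a $\delta$-saddle-point, the methods can drift until their function value is wrong by a multiple of $n\delta$.

\subsection{Related Work}

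Our starting point is the paper \cite{Ouyang} of Ouyang. We compare our results with it and with the closest other work.
\begin{enumerate}
\item Assuming that a saddle-point exists, \cite{Ouyang} proves that the function values at averages of the iterates of \eqref{alg:A} tend to $v^*$ at the rate $O(1/k)$. Estimates of this kind for subgradient methods appear in \cite{NO}. With constant parameters, \eqref{alg:A} is the forward-reflected-backward method of Malitsky and Tam \cite{MT}. We use neither averaging nor a saddle-point.

\item When a saddle-point exists, last-iterate rates of order $1/\sqrt k$ are known for the proximal point, extragradient and optimistic gradient methods \cite{GPDO,COZ,GTG}. They correspond to $\delta=0$ in \eqref{eq:main}, and they bound function values by a residual times a distance. For $\delta>0$ the bounds on these factors have orders $k^{-1/4}$ and $k^{1/2}$ (Proposition~\ref{prop:steps}), so that argument does not even keep the values bounded.

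\item Ryu, Liu and Yin \cite{RLY} study Douglas--Rachford splitting in $\RR^n$ under strong duality, without primal or dual solutions. Their Lemma~5 identifies the Ces\`aro limit and the limit inferior of the objective values. Corollary~\ref{cor:DR} gives convergence of the whole sequence once the multiplier term of the Lagrangian is included. Divergent proximal sequences for a single convex function are studied in \cite{ACT}.
\end{enumerate}

Several tools are borrowed. Fact~\ref{fact:energy} is a form of the energy inequality of \cite{MT}. Fact~\ref{fact:jensen} is a known consequence of the theory of enlargements \cite{BSS,MS}. The proximal point form of \eqref{alg:B} is from \cite{HY}, and its factorization is from \cite{OV}. Comparing the trace of a nearly diagonal matrix with its rank is a standard device \cite{Alon}. The main new ingredients are Proposition~\ref{prop:tauber} and the construction in Theorem~\ref{thm:lower}.

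\subsection{Outline}

Section~\ref{sec:prelim} collects three facts. Sections~\ref{sub:settings} and~\ref{sub:algorithms} describe the problems and the methods. Section~\ref{sub:aux} contains the core argument: each dyadic time scale contributes $O(\delta)$ to the error, and a rank bound limits the total to $O(n\delta)$. We prove \eqref{eq:main} and its consequences in Section~\ref{sub:upper}. Section~\ref{sub:lower} gives the matching lower bound and the divergent example.

\section{Preliminaries}\label{sec:prelim}

In this section $\HH$ is any real Hilbert space. We write $\iota_S$ for the indicator function of a set $S$ and $N_S$ for its normal cone.

\begin{fact}[Moreau; see {\cite[Proposition~12.30 and Theorem~14.3]{BC}}]\label{fact:moreau}
Let $\varphi$ be proper, lower semicontinuous and convex on $\HH$. There are differentiable convex functions $\psi_1,\psi_2$ on $\HH$ such that
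\[
\psi_1+\psi_2=\tfrac12\norm{\cdot}^2,\qquad \nabla\psi_1=\Prox_\varphi,\qquad \nabla\psi_2=\Prox_{\varphi^*}=\Id-\Prox_\varphi .
\]
Both gradients are nonexpansive.
\end{fact}

\begin{fact}\label{fact:energy}
Put $V(u,b):=\norm u^2-2\innp{b,u}+2\norm b^2$. Then $V(u,b)\ge\frac12\norm u^2$. If $g=(u'-b')-(u-b)$, then
\[
V(u,b)+\tfrac12\norm{u-u'}^2-2\norm b^2+2\innp{g,u}\le V(u',b').
\]
\end{fact}
\begin{proof}
In the first inequality the two sides differ by $\frac12\norm{u-2b}^2$. In the second they differ by $\frac12\norm{u-u'+2b'}^2$.
\end{proof}

\begin{fact}\label{fact:jensen}
Let $B:\HH\to\HH$ be monotone and $\frac12$-Lipschitz. Let $U$ be a discrete random point with finite second moment, let $U^\circ$ be an independent copy, and put $\cov(U):=\frac12\EE\innp{BU-BU^\circ,U-U^\circ}$. Then
\[
\norm{\EE BU-B(\EE U)}^2\le2\cov(U).
\]
\end{fact}
\begin{proof}
With $u:=\EE U$ and $r:=\EE BU-Bu$, we have
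\[
0\le\EE\innp{BU-B(u+r),U-u-r}=\cov(U)-\norm r^2+\innp{B(u+r)-Bu,r}\le\cov(U)-\tfrac12\norm r^2.\qedhere
\]
\end{proof}

\section{Main Results}

\subsection{Settings}\label{sub:settings}

From here on, $\HH:=\HH_1\times\HH_2$ and
\[
f(x,y)=f_1(x)+\Phi(x,y)-f_2(y),\qquad X:=\dom f_1,\quad Y:=\dom f_2 .
\]

\begin{assumption}\label{ass}
The functions $f_1,f_2$ are proper, lower semicontinuous and convex. The function $\Phi:\HH\to\RR$ is convex-concave and differentiable, and the monotone operator $B:=(\nabla_x\Phi,-\nabla_y\Phi)$ is $L$-Lipschitz on $\HH$.
\end{assumption}

The operator $T(x,y):=\partial f_1(x)\times\partial f_2(y)+B(x,y)$ is then monotone. The letter $C$ denotes a constant that may change from line to line. It depends only on $L$ for \eqref{alg:A}, and it is absolute for \eqref{alg:B}.

\subsection{Algorithms}\label{sub:algorithms}

Let $z^{-1}=z^0\in\HH$. The first method is that of \cite{Ouyang} with constant steps and unit extrapolation parameters. We suppose that $L<1/2$, as in \cite{MT}, and iterate
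\begin{equation}\label{alg:A}\tag{A}
\begin{aligned}
x^{k+1}&=\Prox_{f_1}\big(x^k-2\nabla_x\Phi(z^k)+\nabla_x\Phi(z^{k-1})\big),\\
y^{k+1}&=\Prox_{f_2}\big(y^k+2\nabla_y\Phi(z^k)-\nabla_y\Phi(z^{k-1})\big).
\end{aligned}
\end{equation}
The second is the primal-dual hybrid gradient method \cite{CP}. Here $\Phi(x,y)=\innp{Ax,y}$, with $A$ linear and $\norm A\le1$, and
\begin{equation}\label{alg:B}\tag{B}
x^{k+1}=\Prox_{f_1}(x^k-A^*y^k),\qquad y^{k+1}=\Prox_{f_2}\big(y^k+A(2x^{k+1}-x^k)\big).
\end{equation}

Unit steps lose no generality. Steps $\tau$ in $x$ and $\sigma$ in $y$ become unit steps when the two inner products are divided by $\tau$ and $\sigma$, and $L$ and $R$ are then measured in the new norm. For \eqref{alg:B} the condition becomes $\tau\sigma\norm A^2\le1$. For \eqref{alg:A}, with global block Lipschitz constants $L_{xx}$, $L_{xy}=L_{yx}$ and $L_{yy}$, it suffices that $2\tau L_{xx}<1$ and $(1-2\tau L_{xx})(1-2\sigma L_{yy})>4\tau\sigma L_{xy}^2$.

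\subsection{Auxiliary Results}\label{sub:aux}

We first bound the length of the steps.

\begin{proposition}\label{prop:steps}
Let $B:\HH\to\HH$ be any monotone $L$-Lipschitz operator with $\kappa:=1-2L>0$. Given a sequence $(u_k)_{k\ge-1}$ with $u_{-1}=u_0$, put
\begin{equation}\label{eq:defs}
d_k:=u_k-u_{k-1},\quad b_k:=Bu_k-Bu_{k-1},\quad w_k:=u_k-b_k,\quad g_k:=w_{k-1}-w_k .
\end{equation}
Let $\delta\ge0$ and $\norm{u_0-u^*}\le R$. Suppose that, for all $s,t\ge1$,
\begin{equation}\label{eq:stephyp}
\innp{g_t-g_s,u_t-u_s}\ge m(t,s):=\innp{Bu_t-Bu_s,u_t-u_s},\qquad \innp{g_t,u_t-u^*}\ge-\delta .
\end{equation}
Then the following hold for every $k\ge1$.
\begin{enumerate}
\item $\norm{u_k-u^*}^2+\kappa\sum_{t=1}^k\norm{d_t}^2\le2R^2+4\delta k$.
\item $\sum_{t=1}^k\norm{d_t}^2+k\norm{d_k}^2\le C(R^2+\delta\sqrt k)$, where $C$ depends only on $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
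(i): Since $2\norm{b_k}^2\le L\norm{d_k}^2$, Fact~\ref{fact:energy} gives
\[
V(u_k-u^*,b_k)+\tfrac\kappa2\norm{d_k}^2\le V(u_{k-1}-u^*,b_{k-1})+2\delta .
\]
Sum these inequalities and use $b_0=0$.

(ii): We apply the same energy inequality to the fluctuations of $(u_k)$ around a moving average. Let $0<\theta\le\kappa/40$. Let $i,j$ be independent random integers, each equal to $l\ge0$ with probability $\theta(1-\theta)^l$. Write $\bar u_k:=\EE u_{k+i}$ and $\tilde u_k:=u_{k+i}-\bar u_k$, and likewise for $d$, $b$ and $g$. By (i), the variables with a tilde are square integrable, and we use the $L^2$ norm and inner product for them. Put
\[
M_k:=\cov(u_{k+i})\in[0,L\norm{\tilde u_k}^2],\qquad N_k:=\theta\,\EE m(k-1,k+i)\ge0 .
\]
The point $u_{k-1+i}$ equals $u_{k-1}$ with probability $\theta$ and is otherwise distributed as $u_{k+i}$. Hence, for $k\ge1$,
\begin{gather}
\bar d_k=\theta(\bar u_k-u_{k-1}),\qquad
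\norm{\tilde u_{k-1}}^2=(1-\theta)\big(\norm{\tilde u_k}^2+\theta^{-1}\norm{\bar d_k}^2\big),\label{eq:rec1}\\
M_{k-1}=(1-\theta)N_k+(1-\theta)^2M_k .\label{eq:rec2}
\end{gather}

Fix the value of $i$ for the moment. Let $U$ equal $u_{k+i}$ with probability $1/(1+\theta)$ and $u_{k-1}$ otherwise. Let $U'$ equal $u_{k+i-1}$ with probability $1/(1+\theta)$ and $u_{k+j}$ otherwise. Then
\begin{align*}
(1+\theta)(\EE U-\EE U')&=d_{k+i}-\bar d_k,&(1+\theta)^2\cov(U)&=\theta\,m(k-1,k+i),\\
(1+\theta)(\EE BU-\EE BU')&=b_{k+i}-\bar b_k,&(1+\theta)^2\cov(U')&=\theta\,\EE_jm(k+i-1,k+j)+\theta^2M_k .
\end{align*}
Averaged over $i$, the two quantities in the right column equal $N_k$ and $\theta N_k+(2\theta-\theta^2)M_k$. Fact~\ref{fact:jensen} and Minkowski's inequality therefore give
\[
\norm{\tilde b_k}\le L\norm{\tilde d_k}+r_k,\qquad r_k:=\sqrt{2N_k}+\sqrt{2N_k+4\theta M_k}.
\]
By \eqref{eq:rec2}, $N_k\le2(M_{k-1}-M_k)+4\theta M_k$. Thus $r_k^2\le8(N_k+\theta M_k)\le16(M_{k-1}-M_k)+\kappa M_k$. Since $2L+\kappa=1$, the Cauchy--Schwarz inequality yields
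\[
2\norm{\tilde b_k}^2\le L\norm{\tilde d_k}^2+\tfrac2\kappa r_k^2\le L\norm{\tilde d_k}^2+\tfrac{32}\kappa(M_{k-1}-M_k)+2M_k .
\]
Also $\innp{\tilde g_k,\tilde u_k}\ge M_k$ by \eqref{eq:stephyp}. Fact~\ref{fact:energy} in $L^2$ now shows that $W_k:=V(\tilde u_k,\tilde b_k)+32M_k/\kappa$ satisfies
\begin{equation}\label{eq:W}
W_k+\tfrac\kappa2\norm{\tilde d_k}^2\le W_{k-1},\qquad
\tfrac12\norm{\tilde u_k}^2\le W_k\le C\big(\norm{\tilde u_k}^2+\EE\norm{d_{k+i}}^2\big).
\end{equation}

Fix $k$ and put $S:=R^2+\delta\sqrt k$. First take $\theta=\kappa/(40\sqrt k)$. By (i), $W_0\le C(R^2+\delta/\theta)\le CS$. By \eqref{eq:rec1} and \eqref{eq:W},
$\norm{\bar d_l}^2\le\theta(\norm{\tilde u_{l-1}}^2-\norm{\tilde u_l}^2)+4\theta^2W_0$. Hence
\[
\sum_{l=1}^k\EE\norm{d_{l+i}}^2=\sum_{l=1}^k\big(\norm{\tilde d_l}^2+\norm{\bar d_l}^2\big)\le\big(\tfrac2\kappa+2\theta+4\theta^2k\big)W_0\le CS .
\]
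For $1/\theta\le t\le k$, the term $\norm{d_t}^2$ has weight $1-(1-\theta)^t\ge\frac12$ on the left. The terms with $t<1/\theta$ sum to at most $CS$ by (i). Thus $\sum_{t\le k}\norm{d_t}^2\le C(R^2+\delta\sqrt k)$ for every $k$.

Next take $\theta=\kappa/40$. We have
\[
\theta^2(1-\theta)\norm{d_k}^2\le\norm{\tilde u_{k-1}}^2,\qquad
\norm{\tilde u_l}^2\le\EE\norm{u_{l+i}-u_l}^2\le\EE\Big[i\sum_{t=1}^i\norm{d_{l+t}}^2\Big].
\]
Since $(W_l)$ is nonincreasing, the bound just proved gives
\[
k\norm{d_k}^2\le C\sum_{l=0}^{k-1}W_l\le C\,\EE\Big[(1+i^2)\sum_{t\le k+i}\norm{d_t}^2\Big]\le CS.\qedhere
\]
\end{proof}

The next proposition is the core of the paper. It is of Tauberian type: it turns a bound on the partial sums of a sequence $(v_k)$ into a bound on each term.

\begin{proposition}\label{prop:tauber}
Let $\varphi$ be as in Fact~\ref{fact:moreau}. Let $(w_k)_{k\ge0}$, $(p_k)_{k\ge1}$, $(q_k)_{k\ge1}$ be in $\HH$, and let $(v_k)_{k\ge1}$ be in $\RR$. Put $g_k:=w_{k-1}-w_k$, $\xi_k:=\Prox_\varphi w_k$, $\eta_k:=w_k-\xi_k$, and
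\[
e_k:=\max\{\norm{g_k}^2,\norm{p_k-\xi_k}^2,\norm{q_k-\eta_k}^2\},\qquad F_k:=v_1+\dots+v_k .
\]
Let $\rho\ge0$ and $\delta>0$. Suppose that, for all $s,t,k\ge1$,
\begin{enumerate}[label=(\alph*)]
\item $\Theta(t,s):=\innp{g_t,p_t-p_s}+\innp{g_s,q_s-q_t}-v_t+v_s\ge0$;
\item $\norm{w_k-w_0}^2\le\rho+\delta k$ and $|F_k|\le\rho+\delta k$;
\item $e_1+\dots+e_k\le\rho+\delta\sqrt k$ and $ke_k\le\rho+\delta\sqrt k$.
\end{enumerate}
If $(p_k)$ or $(q_k)$ lies in a subspace of dimension at most $n$, then, with $C$ absolute,
\[
(\forall k\ge1)\qquad|v_k|\le C\big(\min\{n,\log_22k\}\,\delta+\rho/\sqrt k\big).
\]
\end{proposition}

\begin{proof}
The hypotheses are preserved when $(\varphi,p,q,v)$ is replaced by $(\varphi^*,q,p,-v)$. So we may assume that $(q_k)$ lies in the subspace. Since (b) bounds $v_1$, it suffices to fix $k\ge1$ and prove the stated bound for $v_{k+1}$.

Put $S:=\rho+\delta\sqrt k$. All indices below are at most $4k$, and (c) gives
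\begin{equation}\label{eq:e}
\textstyle\sum_{t\le4k}e_t\le2S,\qquad e_t\le S/k\quad(t\ge k).
\end{equation}
We write $\Delta_hw_a:=w_{a+h}-w_a$, and $w[I]$ for the mean of $w_t$ over a set $I$ of indices, and likewise for the other sequences. The mean of $\Theta(t,s)$ over $t\in I$ and $s\in J$ is $\Theta[I,J]$. Let $\DD$ be the set of powers of two $h$ with $S/\delta\le h\le k$.

\medskip\noindent\emph{Step 1: increments almost decrease in time.}
Since $\norm{p_t+q_t-w_t}\le2\sqrt{e_t}$,
\begin{align*}
\Theta(t,s)+\Theta(s,t)&\le\innp{g_t-g_s,w_t-w_s}+4(e_t+e_s)\\
&\le\tfrac12\norm{w_{t-1}-w_{s-1}}^2-\tfrac12\norm{w_t-w_s}^2+4(e_t+e_s).
\end{align*}
Summing along the diagonal $t=s+l$, we get, for $0\le a\le b$ and $l\ge0$,
\begin{equation}\label{eq:diag}
\norm{\Delta_lw_b}^2+2\sum_{s=a+1}^b\big(\Theta(s+l,s)+\Theta(s,s+l)\big)\le\norm{\Delta_lw_a}^2+32S .
\end{equation}
For $a=0$ the right side is at most $\delta l+33S$. The increments of $\xi$ and $\eta$ are no longer than those of $w$, and $e_t\le2S$. So, for $\ell\ge S/\delta$,
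\begin{align}
\norm{w_t-w_s}+\norm{p_t-p_s}+\norm{q_t-q_s}&\le C\sqrt{\delta\ell}&&\text{if }|t-s|\le\ell,\label{eq:holder}\\
\textstyle\sum_{t-s=l}\Theta(t,s)&\le C\delta\ell&&\text{if }|l|\le\ell.\label{eq:slack}
\end{align}

We claim that some $a_*\in\{1,\dots,k\}$ satisfies
\begin{equation}\label{eq:claim}
\sum_{h\in\DD}\frac{\norm{\Delta_hw_{a_*}}^2}{h}\le C\delta\min\{n,\log_22k\}.
\end{equation}
By \eqref{eq:holder}, the logarithmic bound holds for every choice of $a_*$. In Steps 2 and 3 we prove the bound $Cn\delta$, assuming $n<\infty$ and $\DD\ne\varnothing$.

\medskip\noindent\emph{Step 2: a rank bound.}
Let $1\le a\le2k$, and let $h<H$ be in $\DD$. Put $\ell:=\lceil\sqrt{hH}\rceil\in[h,H]$ and
\[
I:=\{a+1,\dots,a+h\},\qquad J:=\{a+1,\dots,a+\ell\},\qquad J':=J+H .
\]
Consider the mixed difference
\[
\Xi_a(h,H):=\Theta[J',I]-\Theta[J,I]-\Theta[J',J]+\Theta[J,J].
\]
Each of its four terms is a mean of values $\Theta(a+i,a+j)$ with $1\le i,j\le2H$. When $a$ varies, each such value moves along one diagonal. So (a) and \eqref{eq:slack} give
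\begin{equation}\label{eq:Xi}
\textstyle\sum_{a=1}^{2k}|\Xi_a(h,H)|\le C\delta H .
\end{equation}
The terms of $\Theta$ that depend on a single index cancel in $\Xi_a$. With $U:=q[J']-q[J]$, what remains is
\[
\Xi_a(h,H)=-\innp{g[J']-g[J],\,p[I]-p[J]}-\innp{g[I]-g[J],\,U}.
\]
Means of $g$ telescope; in particular, $g[I]=-\Delta_hw_a/h$. By \eqref{eq:holder},
\begin{gather*}
\norm{g[J]}+\norm{g[J']}\le C\sqrt{\delta/\ell},\qquad\norm U\le C\sqrt{\delta H},\\
\norm{p[I]-p[J]}+\norm{U-\Delta_Hq_a}\le C\sqrt{\delta\ell}.
\end{gather*}
Consequently,
\begin{equation}\label{eq:orth}
\begin{aligned}
|\innp{\Delta_hw_a,\Delta_Hq_a}|&\le h|\Xi_a(h,H)|+C\delta\big(h+h\sqrt{H/\ell}+\sqrt{h\ell}\big)\\
&\le h|\Xi_a(h,H)|+C\delta h^{3/4}H^{1/4}.
\end{aligned}
\end{equation}

Now define a matrix indexed by all of $\DD\times\DD$:
\[
\Gamma_a(h,H):=h^{-5/8}H^{-3/8}\innp{\Delta_hw_a,\Delta_Hq_a}.
\]
Its rank is at most $n$. Using \eqref{eq:orth} for $h<H$ and \eqref{eq:holder} for $h\ge H$, we can write $\Gamma_a=\Gamma'+\Gamma''$, where
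\[
|\Gamma'(h,H)|\le C\delta\min\{h/H,H/h\}^{1/8},
\]
$\Gamma''(h,H)=0$ for $h\ge H$, and $|\Gamma''(h,H)|\le(h/H)^{3/8}|\Xi_a(h,H)|$ for $h<H$. The absolute row and column sums of $\Gamma'$ are at most $C\delta$, and hence so is its operator norm. Let $\Pi$ be the orthogonal projector onto the range of $\Gamma_a$. It has rank at most $n$, and its entries lie in $[-1,1]$. Thus
\[
\tr\Gamma_a=\tr(\Pi\Gamma')+\tr(\Pi\Gamma'')\le Cn\delta+\sum_{h<H}(h/H)^{3/8}|\Xi_a(h,H)| .
\]
Replacing $q$ by $\eta$ changes the trace by at most $C\sum_{h\in\DD}\sqrt{\delta S/h}\le C\delta$. Summing over $a$, and using \eqref{eq:Xi} and $\sum_{H\in\DD}H\le2k$, we obtain
\begin{equation}\label{eq:trace}
\sum_{a=1}^{2k}\sum_{h\in\DD}\frac{\innp{\Delta_hw_a,\Delta_h\eta_a}}h\le Cn\delta k .
\end{equation}

\medskip\noindent\emph{Step 3: one component controls the whole increment.}
With $\psi_1,\psi_2$ from Fact~\ref{fact:moreau}, put
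\[
P(t,s):=\psi_1(w_t)-\psi_1(w_s)-\innp{\xi_s,w_t-w_s},\qquad
Q(t,s):=\psi_2(w_t)-\psi_2(w_s)-\innp{\eta_s,w_t-w_s}.
\]
These numbers are nonnegative, and
\begin{equation}\label{eq:PQ}
P(t,s)+Q(t,s)=\tfrac12\norm{w_t-w_s}^2,\qquad Q(t,s)+Q(s,t)=\innp{w_t-w_s,\eta_t-\eta_s}.
\end{equation}
Convexity gives
\begin{equation}\label{eq:breg}
\innp{g_t,\xi_t-\xi_s}\le P(t-1,s)-P(t,s),\qquad\innp{g_s,\eta_s-\eta_t}\le Q(s-1,t)-Q(s,t).
\end{equation}
So (a) implies
\begin{equation}\label{eq:two}
v_t-v_s\le P(t-1,s)-P(t,s)+Q(s-1,t)-Q(s,t)+4(e_t+e_s).
\end{equation}

Let $h\in\DD$, so that $\rho\le S\le\delta h\le\delta k$, and let $k\le K<2k$. Sum \eqref{eq:two} over $1\le s\le K$ and $s<t<s+h$. For fixed $s$, the terms in $P$ sum to $-P(s+h-1,s)$. For fixed $t$, the terms in $Q$ sum to at most $Q(\max\{0,t-h\},t)$, which is at most $\delta h$ when $t\le h$. The terms in $e$ sum to at most $16hS$. Therefore
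\[
\sum_{s=1}^kP(s+h-1,s)\le\sum_{a=1}^{2k}Q(a,a+h)+\sum_{l=1}^{h-1}(F_l+F_K-F_{K+l})+C\delta h^2 .
\]
Here $|F_l|\le2\delta h$. In the sum of $F_K-F_{K+l}$ over $k\le K<2k$, all but $2l$ terms cancel, and each remaining term is at most $4\delta k$. After averaging over $K$, the sum over $l$ is therefore at most $C\delta h^2$. Next, \eqref{eq:breg} and \eqref{eq:PQ} give
\[
P(s+h-1,s)\ge P(s+h,s)-\norm{g_{s+h}}\norm{\Delta_hw_s}\ge\tfrac14\norm{\Delta_hw_s}^2-Q(s+h,s)-e_{s+h}.
\]
With the second identity in \eqref{eq:PQ}, these bounds yield
\[
\frac14\sum_{a=1}^k\norm{\Delta_hw_a}^2\le\sum_{a=1}^{2k}\innp{\Delta_hw_a,\Delta_h\eta_a}+C\delta h^2 .
\]
Divide by $h$, sum over $h\in\DD$ and use \eqref{eq:trace}. The mean of the left side of \eqref{eq:claim} over $a_*\in\{1,\dots,k\}$ is then at most $Cn\delta$. This proves the claim.

\medskip\noindent\emph{Step 4: from averages to one term.}
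In this step $h$ and $h'$ range over all powers of two in $[1,k]$. Put $\beta_h:=\max_{k\le b\le2k}\norm{\Delta_hw_b}$. By \eqref{eq:e} in the first case and \eqref{eq:diag} in the other two,
\[
\beta_h^2\le\begin{cases}h^2S/k&\text{if }h\le\sqrt k,\\
34S&\text{if }h>\sqrt k\text{ and }h\notin\DD,\\
\norm{\Delta_hw_{a_*}}^2+32S&\text{if }h>\sqrt k\text{ and }h\in\DD.\end{cases}
\]
Hence \eqref{eq:claim} gives
\begin{equation}\label{eq:beta}
\textstyle\sum_h\beta_h^2/h\le C\big(\delta\min\{n,\log_22k\}+S/\sqrt k\big).
\end{equation}
Let $D_h$ be the diameter of $\{w_k,\dots,w_{k+h}\}$. The binary expansion of a difference of indices shows that $D_h\le\sum_{h'\le h}\beta_{h'}$, that is,
\[
\frac{D_h}{\sqrt h}\le\sum_{h'\le h}\sqrt{\frac{h'}h}\,\frac{\beta_{h'}}{\sqrt{h'}}.
\]
By Young's convolution inequality, $\sum_hD_h^2/h\le(1-2^{-1/2})^{-2}\sum_h\beta_h^2/h$.

Put $I_h:=\{k+1,\dots,k+h\}$. For $h\ge2$, average \eqref{eq:two} over $I_h\times I_{h/2}$ and over $I_{h/2}\times I_h$. The terms in $P$ telescope in $t$, those in $Q$ telescope in $s$, and $0\le P,Q\le D_h^2/2$ at the indices involved. Thus
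\[
|v[I_h]-v[I_{h/2}]|\le\tfrac32D_h^2/h+8S/k .
\]
We have $v[I_1]=v_{k+1}$. The largest $h$ exceeds $k/2$, so for it (b) gives $|v[I_h]|\le C(\delta+\rho/k)$. Sum over $h$ and use \eqref{eq:beta}. Since $\log_2k\le2\sqrt k$ and $S/\sqrt k=\rho/\sqrt k+\delta$, the result follows.
\end{proof}

We now put both methods into the form required by these propositions.
\begin{itemize}
\item For \eqref{alg:A}, let $\Lambda:=\Id$ and $\varphi(x,y):=\iota_{\{0\}}(y)$.
\item For \eqref{alg:B}, let $\Lambda(x,y):=\big(x-A^*y,(\Id-AA^*)^{1/2}y\big)$ and $\varphi(x,y):=f_1(x)+\iota_{\{0\}}(y)$. In Proposition~\ref{prop:steps}, use the zero operator in place of $B$. Note that $\Lambda^*\Lambda(x,y)=(x-A^*y,\,y-Ax)$.
\end{itemize}
In both cases $\norm\Lambda\le\sqrt2$. Put
\[
u_k:=\Lambda z^k,\qquad p_k:=\Lambda(x^k,0),\qquad q_k:=\Lambda(0,y^k).
\]
Define $d_k,b_k,w_k,g_k$ by \eqref{eq:defs}, and $\xi_k,\eta_k,e_k$ as in Proposition~\ref{prop:tauber}.

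\begin{lemma}\label{lem:form}
The following hold for either method and all $k\ge1$.
\begin{enumerate}
\item $\Lambda^*g_k\in T(z^k)$. Hence, for all $(x,y)\in X\times Y$,
\begin{equation}\label{eq:sub}
f(z^k)-f(x,y^k)\le\innp{g_k,p_k-\Lambda(x,0)},\qquad f(x^k,y)-f(z^k)\le\innp{g_k,q_k-\Lambda(0,y)}.
\end{equation}
\item Hypothesis (a) of Proposition~\ref{prop:tauber} holds with $v_k:=f(z^k)-\nu$, for any $\nu\in\RR$.
\item If $\bar z$ is a $\delta$-saddle-point, then \eqref{eq:stephyp} holds with $u^*:=\Lambda\bar z$.
\item $e_k\le C(\norm{d_k}^2+\norm{d_{k-1}}^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For \eqref{alg:A}, the optimality conditions of the proximal steps read
\begin{equation}\label{eq:optA}
g_k-Bz^k=z^{k-1}-2Bz^{k-1}+Bz^{k-2}-z^k\in\partial f_1(x^k)\times\partial f_2(y^k).
\end{equation}
For \eqref{alg:B}, they read $\Lambda^*\Lambda(z^{k-1}-z^k)\in T(z^k)$. The bounds \eqref{eq:sub} are the corresponding subgradient inequalities for $f(\cdot,y^k)$ and $-f(x^k,\cdot)$.

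(ii): Add the first bound in \eqref{eq:sub}, with $k=t$ and $x=x^s$, to the second, with $k=s$ and $y=y^t$.

(iii): Adding the two bounds at $\bar z$ gives $\innp{g_k,u_k-u^*}\ge f(x^k,\bar y)-f(\bar x,y^k)\ge-\delta$. For \eqref{alg:A}, the other inequality follows from \eqref{eq:optA} and the monotonicity of subdifferentials. For \eqref{alg:B}, it follows from (i) and the monotonicity of $T$.

(iv): We have $g_k=-d_k+b_k-b_{k-1}$ and $\norm{b_k}\le\norm{d_k}/2$. For \eqref{alg:A}, the vectors $p_k-\xi_k$ and $q_k-\eta_k$ are the two components of $b_k$. For \eqref{alg:B}, we have $p_k=\xi_{k-1}$ and $p_k+q_k=w_k$, so both vectors have norm $\norm{\xi_{k-1}-\xi_k}\le\norm{g_k}$.
\end{proof}

\subsection{Upper Bound and Convergence of Function Values}\label{sub:upper}

\begin{theorem}\label{thm:upper}
Let $(z^k)$ be generated by \eqref{alg:A} or \eqref{alg:B}. Let $\bar z=(\bar x,\bar y)$ be a $\delta$-saddle-point with $\norm{z^0-\bar z}\le R$, and let $\nu\in[\underline v,\overline v]$. Then
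\[
(\forall k\ge1)\qquad|f(x^k,y^k)-\nu|\le C\Big(\min\{n,\log_22k\}\,\delta+\frac{R^2}{\sqrt k}\Big).
\]
\end{theorem}

\begin{proof}
We may assume $\delta>0$, since the case $\delta=0$ follows by a limit. We apply Proposition~\ref{prop:tauber} to $v_k:=f(z^k)-\nu$, with $CR^2$ and $C\delta$ in place of $\rho$ and $\delta$. One of $(p_k)$ and $(q_k)$ lies in a subspace of dimension at most $n$. Lemma~\ref{lem:form} and Proposition~\ref{prop:steps} give (a), (c) and $\norm{w_k-w_0}^2\le C(R^2+\delta k)$. It remains to bound $F_k$.

Put $\bar p:=\Lambda(\bar x,0)$ and $\bar q:=\Lambda(0,\bar y)$. Since $\overline f(\bar x)-\delta\le\nu\le\underline f(\bar y)+\delta$, the bounds \eqref{eq:sub} give
\[
v_t\le\delta+\innp{g_t,p_t-\bar p},\qquad-v_t\le\delta+\innp{g_t,q_t-\bar q}.
\]
By convexity, $\innp{g_t,\xi_t}\le\psi_1(w_{t-1})-\psi_1(w_t)$ and $\psi_1(w_0)-\psi_1(w_k)\le\innp{\xi_0,w_0-w_k}$. Hence
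\begin{equation}\label{eq:regret}
\sum_{t=1}^k\innp{g_t,p_t-\bar p}\le\innp{\xi_0-\bar p,\,w_0-w_k}+\sum_{t=1}^ke_t .
\end{equation}
The same holds with $(q,\eta)$ in place of $(p,\xi)$. So $|F_k|\le C(R^2+\delta k)$ follows once we show that
\[
\norm{\xi_0-\bar p}^2+\norm{\eta_0-\bar q}^2\le C(R^2+\delta).
\]
For \eqref{alg:A}, the left side equals $\norm{z^0-\bar z}^2$. For \eqref{alg:B}, the point $x':=\Prox_{f_1}(\bar x-A^*\bar y)$ minimizes $f(\cdot,\bar y)+\frac12\norm{\cdot-\bar x}^2$. Thus $\frac12\norm{x'-\bar x}^2\le f(\bar x,\bar y)-f(x',\bar y)\le\delta$. Since $(x',0)=\Prox_\varphi\Lambda\bar z$, we get $\norm{\xi_0-\bar p}\le\sqrt2R+\sqrt{2\delta}$. Finally, $\eta_0-\bar q=\Lambda(z^0-\bar z)-(\xi_0-\bar p)$.
\end{proof}

\begin{corollary}\label{cor:conv}
Let $(z^k)$ be generated by \eqref{alg:A} or \eqref{alg:B}, and let $\underline v$ and $\overline v$ be finite.
\begin{enumerate}
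\item If $n<\infty$, then $\limsup_k|f(z^k)-\nu|\le Cn(\overline v-\underline v)$ for all $\nu\in[\underline v,\overline v]$. In particular, $f(z^k)\to v^*$ whenever the saddle value exists.
\item If $n<\infty$ and there are $\delta$-saddle-points of norm $O(\delta^{-\alpha})$ as $\delta\downarrow0$, where $\alpha\ge0$, then $f(z^k)-v^*=O(k^{-1/(2+4\alpha)})$.
\item If $n=\infty$ and the saddle value exists, then $f(z^k)=o(\log k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A $\delta$-saddle-point exists for each $\delta>\overline v-\underline v$. For (i) and (iii), apply Theorem~\ref{thm:upper}, let $k\to\infty$, and then let $\delta\downarrow\overline v-\underline v$. For (ii), take $\delta=k^{-1/(2+4\alpha)}$.
\end{proof}

\begin{corollary}\label{cor:DR}
Let $f_1$ and $G$ be proper, lower semicontinuous and convex on $\RR^n$, with $n<\infty$. Suppose that
\[
v^*:=\inf_x\big(f_1(x)+G(x)\big)=\sup_y\big(-f_1^*(-y)-G^*(y)\big)\in\RR .
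\]
Starting from any $\zeta^0$, run the Douglas--Rachford iteration
\[
x^{k+1}=\Prox_{f_1}\zeta^k,\qquad\check x^{k+1}=\Prox_G(2x^{k+1}-\zeta^k),\qquad\zeta^{k+1}=\zeta^k+\check x^{k+1}-x^{k+1}.
\]
Then $f_1(x^k)+G(\check x^k)+\innp{x^k-\zeta^k,\,x^k-\check x^k}\to v^*$.
\end{corollary}

\begin{proof}
Put $x^0:=\zeta^0$ and $y^k:=x^k-\zeta^k$. By Fact~\ref{fact:moreau}, $(x^k,y^k)$ obeys \eqref{alg:B} with $A=\Id$ and $f_2=G^*$. Moreover, $y^k\in\partial G(\check x^k)$ for $k\ge1$. By the Fenchel--Young equality, the expression in the statement equals $f(x^k,y^k)$. Apply Corollary~\ref{cor:conv}(i).
\end{proof}

\subsection{Lower Bound and Divergence in Infinite Dimensions}\label{sub:lower}

Our examples have the form
\begin{equation}\label{eq:elem}
f(x,y)=\innp{Ax,y}-\innp{c,x}\quad\text{on }X\times\HH_2,\qquad\norm A\le\tfrac14,
\end{equation}
where $X$ is closed and convex and contains $0$. Both methods apply, with $f_1=\iota_X-\innp{c,\cdot}$ and $f_2=0$. The step in $x$ is then a projection onto $X$. Two scaling rules follow directly from the iterations, with initial points scaled accordingly:
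\begin{itemize}
\item the iterates for $\gamma^2f(\cdot/\gamma)$ are $\gamma$ times those for $f$;
\item the iterates for $f(\sqrt\lambda\,\cdot)$ are $1/\sqrt\lambda$ times those for $\lambda f$.
\end{itemize}

We first show that, for small $\lambda$, the iterates follow the descent-ascent flow.

\begin{lemma}\label{lem:track}
Let $X_0\subseteq\RR^l$ be closed and convex with $0\in X_0$. Let $\norm{y^*}\le1$, and put $\phi(x,y):=\innp{x,y-y^*}$ on $X_0\times\RR^l$. Let $z(t)=(x(t),y(t))$, $t\ge0$, be a $2$-Lipschitz curve in $X_0\times\RR^l$ such that $\norm{z(0)}\le1$ and, almost everywhere,
\begin{equation}\label{eq:flow}
\dot y=x,\qquad y^*-y-\dot x\in N_{X_0}(x).
\end{equation}
For $0<\lambda\le\frac14$, let $(z_\lambda^k)$ be the iterates of either method for $\lambda\phi$, started at $z(0)$. Then $\norm{z_\lambda^k-z(k\lambda)}\le C_0\lambda\sqrt k$ for all $k\ge0$, with $C_0$ absolute.
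\end{lemma}

\begin{proof}
The point $(0,y^*)$ is a saddle-point, and $\norm{\Lambda^*\Lambda-\Id}\le\lambda$. So Lemma~\ref{lem:form}(iii) and Proposition~\ref{prop:steps}(i) bound the iterates by an absolute constant. Since the iterates are feasible and projections are nonexpansive, $\norm{z_\lambda^k-z_\lambda^{k-1}}\le C\lambda$. It follows that $\norm{\Lambda^*w_k-z_\lambda^k}\le C\lambda$.

Let $T$ be the monotone operator associated with $\phi$, so that \eqref{eq:flow} says $-\dot z\in T(z)$. Let $\chi$ be the piecewise linear curve with $\chi(k\lambda)=\Lambda^*w_k$. On the interval $((k-1)\lambda,k\lambda)$ we have $\norm{\dot\chi}\le C$ and, by Lemma~\ref{lem:form}(i), $-\dot\chi\in T(z_\lambda^k)$. Monotonicity gives
\[
\frac12\frac{d}{dt}\norm{\chi-z}^2\le\innp{\dot\chi-\dot z,\ \chi-z_\lambda^k}\le C\lambda .
\]
Integrate from $0$ to $k\lambda$ and use $\norm{\chi(0)-z(0)}\le C\lambda$.
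\end{proof}

The next flow consists of two oscillators. The first one hits a wall, sets the second in motion, and is then stopped by another wall. The linear term of $\phi$ depends only on the first.

\begin{lemma}\label{lem:gadget}
Let $r:=1/\sqrt2$, $X_0:=\{x\in\RR^2:x_1\ge0,\ x_1+x_2\le r\}$ and $y^*:=(1,0)$. There is a bounded curve as in Lemma~\ref{lem:track}, with $z(0)=0$, such that
\begin{enumerate}
\item $0\le x_1(t)\le t$ for all $t$, and $x_1(t)=0$ for $t\ge4$;
\item for $t\ge4$, $\phi(z(t))$ is a sinusoid with mean zero, period $\pi$ and amplitude greater than $1/70$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t':=1+\pi/4$ and
\[
\alpha(t):=\begin{cases}\sin t&\text{if }0\le t\le\pi/4,\\ r&\text{if }\pi/4\le t\le t',\\ r\cos(t-t')&\text{if }t\ge t'.\end{cases}
\]
The function $\alpha+\sin$ is positive on $(0,\pi]$, because $t'+\pi/2>\pi$, and it is negative at $4$. Let $t''\in(\pi,4)$ be its first positive zero. Define
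\[
x_1:=\begin{cases}\frac12(\alpha+\sin)&\text{on }[0,t''],\\0&\text{on }[t'',\infty),\end{cases}
\qquad x_2:=\tfrac12(\alpha-\sin),\qquad y(t):=\int_0^tx(s)\,ds .
\]
Then (i) holds, and $\norm x,\norm{\dot x}\le1$. On $[t',\infty)$ the function $x_2$ is a sinusoid with mean zero and period $2\pi$. Its amplitude $a$ satisfies
\[
4a^2=r^2+1-2r\sin t'=\tfrac32-\sin1-\cos1=0.1182\ldots
\]
Thus $a<r$, and the curve is bounded and stays in $X_0\times\RR^2$. Direct integration gives
\[
y^*-y-\dot x=\begin{cases}0&\text{on }(0,\pi/4)\cup(t',t''),\\
\frac r2(t'-t)\,(1,1)&\text{on }(\pi/4,t'),\text{ where }x_1+x_2=r,\\
(\dot x_1(t''-),0)&\text{on }(t'',\infty),\text{ where }x_1=0 .\end{cases}
\]
Since $\dot x_1(t''-)\le0$, this proves \eqref{eq:flow}. For $t\ge4$ we have $\phi(z)=x_2y_2=-x_2\dot x_2$, whose amplitude is $a^2/2>1/70$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are an absolute constant $c_0>0$ and an absolute positive integer $k_*$ such that the following hold for both methods.
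\begin{enumerate}
\item Let $N\ge1$, $K\ge k_*4^N$, $\delta>0$ and $\varepsilon\in\{-1,1\}$. There is a problem \eqref{eq:elem} on $\RR^{2N}\times\RR^{2N}$, with $X$ polyhedral and $\norm c^2\le\delta$, that has a saddle-point and saddle value $0$, for which $z^0=0$ is a $\delta$-saddle-point and
\[
\varepsilon f(z^K)\ge c_0N\delta .
\]
\item Let $K\ge1$ and $R>0$. There are a problem \eqref{eq:elem} on $\RR\times\RR$ with saddle-point $0$, and an initial point of norm $R$, such that $f(z^K)\ge c_0R^2/\sqrt K$.
\end{enumerate}
Consequently, for all $\HH_1$, $\HH_2$, $k$, $\delta$ and $R$, the bound of Theorem~\ref{thm:upper} is attained up to an absolute factor by a problem with $L\le1/4$.
\end{theorem}

\begin{proof}
(i): By scaling, it suffices to treat $\delta=17$. We run $N$ copies of the curve of Lemma~\ref{lem:gadget} at geometrically separated speeds. For $1\le j\le N$, choose $t_j\in[2^{j+2},2^{j+3}]$ with $\varepsilon\phi(z(t_j))\ge1/70$, and put $\lambda_j:=t_j/K$. If $k_*\ge16$, then $\lambda_j\le1/4$ and $\sum_j\lambda_j\le1$. For every $s\ge0$, Lemma~\ref{lem:gadget}(i) gives
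\[
\sum_jx_1(st_j)\le\sum_{j:\ 2^{j+2}s\le4}2^{j+3}s\le16 .
\]
For $k\le K$, Lemma~\ref{lem:track} gives
\[
\sum_j\norm{z_{\lambda_j}^k-z(k\lambda_j)}\le C_02^{N+4}/\sqrt K\le16C_0/\sqrt{k_*}.
\]
The curve is bounded, and $\phi$ is Lipschitz on bounded sets. So a sufficiently large absolute $k_*$ ensures that
\begin{equation}\label{eq:copies}
\sum_j(x_{\lambda_j}^k)_1\le17\quad(0\le k\le K),\qquad\varepsilon\sum_j\phi(z_{\lambda_j}^K)\ge\frac N{80}.
\end{equation}

Split $x,y\in\RR^{2N}$ into blocks $x^{(j)},y^{(j)}\in\RR^2$, and define
\begin{align*}
f(x,y)&:=\sum_j\phi\big(\sqrt{\lambda_j}\,x^{(j)},\sqrt{\lambda_j}\,y^{(j)}\big),\\
X&:=\Big\{x:\ \sqrt{\lambda_j}\,x^{(j)}\in X_0\text{ for all }j,\quad\sum_j\sqrt{\lambda_j}\,x_1^{(j)}\le17\Big\}.
\end{align*}
This has the form \eqref{eq:elem}, with $\norm c^2=\sum_j\lambda_j\le1$. The point with $x=0$ and $y^{(j)}=y^*/\sqrt{\lambda_j}$ is a saddle-point, with value $0$. The origin is a $17$-saddle-point, because $f(0,y)=0$ for all $y$ and $f(x,0)\ge-17$ for all $x\in X$.

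Without the last constraint in $X$, the iteration splits into blocks, and block $j$ equals $z_{\lambda_j}^k/\sqrt{\lambda_j}$. By \eqref{eq:copies}, these points satisfy the omitted constraint for $k\le K$. If the projection onto a larger set belongs to $X$, it is also the projection onto $X$. By induction, they are the iterates of the full problem up to time $K$. Hence $\varepsilon f(z^K)\ge N/80$.

(ii): By scaling, assume $R=1$. Apply Lemma~\ref{lem:track} with $X_0=\RR$, $y^*=0$ and $\lambda:=\min\{\frac14,\frac1{5C_0}\}/\sqrt K$. The flow is a rotation, so we can choose a unit vector $z(0)$ with $z(K\lambda)=(r,r)$. Both coordinates of $z_\lambda^K$ are then at least $r-\frac15>\frac12$. Thus $f(x,y):=\lambda xy$ satisfies $f(z^K)\ge\lambda/4$.

For the last assertion, note that an example extends to larger spaces by making $f$ independent of the additional coordinates. It also suffices to attain each of the two terms of the bound separately. Part (ii) does so for the second term. For the first, let $\delta>0$ and put $N:=\min\{\lfloor n/2\rfloor,\lfloor\log_4(k/k_*)\rfloor\}$. If $N\ge1$, then $\min\{n,\log_22k\}\le CN$, and (i) applies. Otherwise $\min\{n,\log_22k\}\le C$, and we take $f(x,y)=-\gamma x$ on $[0,\delta/\gamma]\times\RR$, with $\gamma:=\sqrt{\delta/(2k)}$. Here $z^0=0$ is a $\delta$-saddle-point, $v^*=-\delta$, and $f(z^k)=-\delta/2$.
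\end{proof}

\begin{theorem}\label{thm:hilbert}
Suppose that $n=\infty$, and let $0\le\omega_k=o(\log k)$. There is a problem \eqref{eq:elem} with saddle value $0$ on which both methods, started at $0$, satisfy
\[
\limsup_{k\to\infty}\big(f(z^k)-\omega_k\big)=+\infty,\qquad\liminf_{k\to\infty}\big(f(z^k)+\omega_k\big)=-\infty .
\]
Consequently, for either method, $f(z^k)\to v^*$ for all admissible problems on $\HH_1\times\HH_2$ with a saddle value and all initial points if and only if $\HH_1$ or $\HH_2$ is finite-dimensional.
\end{theorem}

\begin{proof}
It suffices to work in $\ell^2\times\ell^2$. Fix a constant $C_1$ for which Theorem~\ref{thm:upper} holds for both methods with $L=1/4$. Put $k_0:=1$. Given $k_{m-1}$, put $\delta_m:=2^{-m}/\log_22k_{m-1}$. Since $\omega_k=o(\log k)$, we can choose $N_m$ so large that $k_m:=k_*4^{N_m}>k_{m-1}$ and
\[
c_0N_m\delta_m\ge\omega_{k_m}+m+2C_1\sum_{l<m}N_l\delta_l .
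\]
Let $f^{(m)}$, with data $A_m,c_m,X_m$, be the problem of Theorem~\ref{thm:lower}(i) for $N_m$, $k_m$, $\delta_m$ and $\varepsilon=(-1)^m$. On the Hilbert direct sum, define $A:=\bigoplus A_m$ and $c:=(c_m)_m$. Let $X$ consist of the points whose $m$th block lies in $X_m$ for every $m$. Since $\sum\norm{c_m}^2\le\sum\delta_m\le1$, this is a problem of the form \eqref{eq:elem}.

We have $\overline v\le\overline f(0)=0$. Let $y$ agree with the dual part of a saddle-point in each of the first $m$ blocks and vanish in the others. Then $\underline f(y)\ge-\sum_{l>m}\delta_l$. Letting $m\to\infty$ shows that the saddle value is $0$.

The projection onto $X$ acts on each block separately, and so do the iterations. At time $k_m$, apply Theorem~\ref{thm:upper} with $R=0$ to each block $l\ne m$. Its contribution to $f(z^{k_m})$ has absolute value at most $2C_1N_l\delta_l$ if $l<m$, and at most $C_1\delta_l\log_22k_m\le C_12^{-l}$ if $l>m$. Therefore
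\[
(-1)^mf(z^{k_m})\ge\omega_{k_m}+m-C_1 .
\]
This proves the first assertion. The second follows from it and Corollary~\ref{cor:conv}(i).
\end{proof}

\begin{remark}
We close with three comments on the scope of the results.
\begin{enumerate}
\item Averaging removes the dependence on the dimension. Let $(\hat x_k,\hat y_k)$ be the mean of the iterates $z^1,\dots,z^k$ of \eqref{alg:A}. Apply \eqref{eq:sub}, \eqref{eq:regret} and its analogue for $q$ with $\bar p=(\hat x_k,0)$ and $\bar q=(0,\hat y_k)$. By Jensen's inequality and Proposition~\ref{prop:steps}, $f(\hat x_k,\hat y_k)$ is within $C(\delta+R^2/k)$ of $\nu+F_k/k$, and hence of $\nu$. So the ergodic values studied in \cite{Ouyang} tend to $v^*$ in all Hilbert spaces whenever $v^*$ exists, including on the problem of Theorem~\ref{thm:hilbert}.

\item Theorem~\ref{thm:upper} also holds for the proximal point iteration $z^{k-1}-z^k\in\partial_xf(z^k)\times\partial_y(-f)(z^k)$, for any convex-concave $f$ on which it is defined. The proof is that for \eqref{alg:A}, with the zero operator in Proposition~\ref{prop:steps}.

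\item We have treated constant steps and finite $\underline v,\overline v$ only. Assumption~\ref{ass} concerns $\Phi$ on all of $\HH$, whereas \cite{Ouyang} imposes its Lipschitz bounds on $X\times Y$. We need the global form because Fact~\ref{fact:jensen} evaluates $B$ at points that may lie outside $X\times Y$. The lower bounds use $\norm A\le1/4$, so they make no claim about the Douglas--Rachford case $A=\Id$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18:3--15, 2009.

\bibitem{ACT} R.~Andrews, J.~Carpentier, and A.~Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

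\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal, and B.~F. Svaiter. $\varepsilon$-Enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, pages 25--43. Kluwer, 1999.

\bibitem{COZ} Y.~Cai, A.~Oikonomou, and W.~Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.

\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{GPDO} N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057, 2020.

\bibitem{GTG} E.~Gorbunov, A.~Taylor, and G.~Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. arXiv:2205.08446, 2022.

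\bibitem{Guler} O.~G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29:403--419, 1991.

\bibitem{HY} B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM J. Imaging Sci.}, 5:119--149, 2012.

\bibitem{MT} Y.~Malitsky and M.~K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30:1451--1472, 2020.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.}, 20:2755--2787, 2010.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Subgradient methods for saddle-point problems. \emph{J. Optim. Theory Appl.}, 142:205--228, 2009.

\bibitem{OV} D.~O'Connor and L.~Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. \emph{Math. Program.}, 179:85--108, 2020.

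\bibitem{Ouyang} H.~Ouyang. Alternating proximal point algorithm with gradient descent and ascent steps for convex-concave saddle-point problems. arXiv preprint, October 2023.

\bibitem{RLY} E.~K. Ryu, Y.~Liu, and W.~Yin. Douglas--Rachford splitting and ADMM for pathological convex optimization. \emph{Comput. Optim. Appl.}, 74:747--778, 2019. Numbering as in arXiv:1801.06618.

\end{thebibliography}

\end{document}
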